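# A Singular Value Gap for Reweighted Nuclear Norm System Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Reweighted nuclear norm minimization estimates the order of a linear system by locally minimizing a log-det penalty on a projected Hankel matrix. In experiments, the resulting singular values drop sharply. We ask whether such a drop must occur, whatever outputs were measured. Suppose that the Hankel matrix has $r+1$ block rows, that $n\le r+1$, and that the input is persistently exciting of order $r+1+n$. Let $\lambda$ be the weight of the data fit and $\delta$ the smoothing parameter. We prove that, for small $\lambda\delta^2$, all nonzero singular values at a local minimizer of rank at most $n$ are at least $c\,\delta(\lambda\delta^2)^{-1/2^n}$. The constant $c$ depends only on the input and the dimensions. For every $n\ge2$, examples show that neither restriction on $n$ can be relaxed by one. We also show that the exponent $1/2^n$ cannot be raised above $1/(n+1)$, and that there is no gap when $\lambda\delta^2$ is large.**

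## I. Introduction

### A. Background

Subspace methods read the order of a linear system from a plot of singular values. Consider an experiment with inputs $u(0),\dots,u(N-1)\in\mathbb R^m$ and measured outputs $y_{\rm meas}\in\mathbb R^{p\times N}$. For a signal $y$, let $H_r(y)$ be the block Hankel matrix with $r+1$ block rows and $(i,j)$ block $y(i+j)$, where indices start at zero. Define

$$\Phi(y)=H_r(y)U^\perp, \tag{1}$$

where the columns of $U^\perp$ are an orthonormal basis of the null space of $H_r(u)$. If $y$ is the response to $u$ of a system of order $n$, then $\Phi(y)$ has rank at most $n$.

Liu and Vandenberghe [8] fit $y$ to the data while penalizing the nuclear norm of $\Phi(y)$. Mohan and Fazel [10] refined this method with the *regularized reweighted nuclear norm heuristic* (RRNH),

$$y^{t+1}=\arg\min_y\ \frac\lambda2\|y-y_{\rm meas}\|^2+\|W_1^t\Phi(y)W_2^t\|_*. \tag{2}$$

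The weights start at the identity and are updated as in the log-det heuristic [2]. The underlying objective is

$$J(y)=\frac\lambda2\|y-y_{\rm meas}\|^2+F(\Phi(y)),\qquad F(X)=\sum_i\log\Big(1+\frac{\sigma_i(X)}{\delta}\Big), \tag{3}$$

with $\lambda,\delta>0$. In the example of [10], reweighting turns a gradual decay of singular values into a sharp drop. The drop depends on $\delta$, and the authors ask how it is governed by $\delta$ and $\lambda$.

We ask whether the drop is forced by the criterion itself: *is there an interval $(0,\gamma)$, independent of $y_{\rm meas}$, that contains no singular value of $\Phi(y)$ at a local minimizer of $J$?* We call such an interval a *gap*. By the rank of $y$ we mean the rank of $\Phi(y)$.

### B. Summary of results

The input is *persistently exciting of order $L$* if $H_{L-1}(u)$ has full row rank. Our assumption is

$$1\le n\le r+1,\qquad u\text{ is persistently exciting of order }r+1+n. \tag{4}$$

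The second condition is that of Willems' fundamental lemma [15] for systems of order $n$ and windows of length $r+1$.

We prove that under (4), and for small $\lambda\delta^2$, local minimizers of rank at most $n$ have a gap of width $c\,\delta(\lambda\delta^2)^{-1/2^n}$ (Theorem III.2). No true system, stability condition or noise model is assumed. With one output and excitation of order $2r+2$, this covers every local minimizer. If such a minimizer is a cluster point of RRNH and $\lambda\ge1$, its nonzero singular values are at least of order $\lambda^{-1/2}$, up to a logarithmic factor (Corollary III.4).

Both conditions in (4) are sharp. For every $n\ge2$, we give experiments in which just one of them fails, by one, for rank $n+1$. Their strict local minimizers of rank $n+1$ have no gap for any $\lambda$ and $\delta$ (Theorem IV.3).

The gap is governed by $\lambda\delta^2$. It disappears when this number is large (Proposition IV.1). When it is small, there are experiments satisfying (4) in which the gap at rank $n$ is at most of order $\delta(\lambda\delta^2)^{-1/(n+1)}$ (Theorem IV.4). For $n\ge2$ and fixed $\lambda$, their gap therefore closes again as $\delta\to0$. The upper and lower exponents agree for $n=1$. We do not determine the optimal exponent for $n\ge2$.

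### C. Related work

For vectors, gaps at local minimizers of concave penalties were established by Nikolova [12] and by Chen, Xu and Ye [1]. Lower bounds for singular values are known for Schatten quasi-norm penalties on an unstructured matrix [9]; see also [14] on rank identification. We take from [1], [12] the idea of testing second-order optimality by rescaling a small component.

For an unstructured matrix, one singular value can be rescaled while everything else stays fixed. In (3) this move generally leaves the range of $\Phi$, and Theorem IV.3 shows that the conclusion can then fail. Our main step is to construct a substitute that preserves the structure. It is modelled on balanced truncation [11], and its estimates remain uniform when poles collide or tend to infinity.

Guarantees for Hankel nuclear norm regularization, such as [13], concern data generated by a low-order system under a statistical model. We know of no earlier gap theorem for (3) that holds for arbitrary measured outputs.

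## II. Reformulation of the identification problem

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $u$, $r$ and $p$, and "bounded" means $\lesssim1$. We write $a\asymp b$ if $a\lesssim b\lesssim a$. The norm $\|\cdot\|$ is Euclidean for signals and coefficient vectors, and spectral for matrices. A dagger denotes the pseudoinverse.

### A. The log-det objective

The following known inequality underlies the heuristic of [2].

**Lemma II.1.** *If $X=PQ^T$, then*

$$F(X)\le\tfrac12\log\det(I+PP^T/\delta)+\tfrac12\log\det(I+QQ^T/\delta). \tag{5}$$

*Equality holds for $P=U\Sigma^{1/2}$ and $Q=V\Sigma^{1/2}$, where $X=U\Sigma V^T$ is a reduced singular value decomposition (SVD).*

*Proof:* We have $I+\Sigma/\delta=[\,I,\ U^TP/\sqrt\delta\,]\,[\,I,\ V^TQ/\sqrt\delta\,]^T$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give

$$\det(I+\Sigma/\delta)^2\le\det(I+P^TUU^TP/\delta)\,\det(I+Q^TVV^TQ/\delta).$$

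Now use $UU^T\preceq I$ and $VV^T\preceq I$. The equality case is immediate. ■

As explained in [10], RRNH is a majorization-minimization method for

$$\frac\lambda2\|y-y_{\rm meas}\|^2+\tfrac12\log\det(I+Y/\delta)+\tfrac12\log\det(I+Z/\delta),\qquad \begin{bmatrix}Y&\Phi(y)\\ \Phi(y)^T&Z\end{bmatrix}\succeq0 .$$

By Lemma II.1, this function is at least $J(y)$. Equality holds after the first, unweighted, step. Hence

$$J(y^t)\le J(y^1)\qquad(t\ge1). \tag{6}$$

### B. Mosaic Hankel form

Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$, with $\mathcal P_{-1}=\{0\}$. We identify a polynomial with its coefficient vector, and a signal $y$ with the linear map $z^t\mapsto y(t)$.

**Definition II.2.** *A mosaic Hankel matrix with heights $v_i$ and widths $w_l$ is a block matrix whose $(i,l)$ block is a $v_i\times w_l$ Hankel matrix. We write its entries as $h_{il}(z^{j+j'})$, where $h_{il}$ is a linear functional on $\mathcal P_{v_i+w_l-2}$. Block rows and block columns are called row strips and column strips.*

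The next lemma removes the input from the problem. It uses the chain structure of kernels of block Hankel matrices [4], for which we include a short proof.

**Lemma II.3.** *Under (4), $\Phi(y)=\Pi\,\mathcal H(y)M$, where $\Pi$ is a fixed permutation matrix and $M$ is a fixed invertible matrix. The linear map $\mathcal H$ is onto the space of mosaic Hankel matrices with $p$ heights equal to $r+1$ and certain widths $w_1,\dots,w_{m+1}\ge n$.*

*Proof:* For $0\le d\le N-1$, let

$$\mathcal N_d=\{g\in\mathcal P_d:\ u(z^jg)=0\ \text{ for }0\le j\le N-1-d\},$$

and let $\mathcal N_{-1}=\{0\}$. Thus $\mathcal N_d$ is the null space of $H_{N-1-d}(u)$. For $d\le N-2$, the definition gives

$$\mathcal N_d+z\mathcal N_d\subseteq\mathcal N_{d+1},\qquad \mathcal N_d\cap z\mathcal N_d=z\mathcal N_{d-1}.$$

We construct polynomials $g_l$ and integers $d_l$ so that, for each $d$, the polynomials $z^jg_l$ with $0\le j\le d-d_l$ form a basis of $\mathcal N_d$. Start with any basis of $\mathcal N_0$. If the construction is complete up to $d$, then

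$$\#\{l:d_l\le d\}=\dim\mathcal N_d-\dim\mathcal N_{d-1}. \tag{7}$$

Lengthening each chain by one gives $2\dim\mathcal N_d-\dim\mathcal N_{d-1}$ polynomials that span $\mathcal N_d+z\mathcal N_d$. This number is the dimension of that space, so they are independent. Complete them to a basis of $\mathcal N_{d+1}$ with new polynomials $g_l$, setting $d_l=d+1$.

By (4), $\dim\mathcal N_{N-1-j}=N-j-m(j+1)$ for $0\le j\le r+n$. Hence (7) equals $m+1$ for all $d\ge N-r-n$. There are therefore $m+1$ chains, and $w_l:=N-r-d_l\ge n$.

Write $U^\perp=GM$, where the columns of $G$ are the polynomials $z^jg_l$ with $j<w_l$. After its rows are sorted by output channel, $H_r(y)G$ is mosaic Hankel, with $h_{il}(z^j)=y_i(z^jg_l)$ for $j\le r+w_l-1=N-1-d_l$. These polynomials $z^jg_l$ are independent, so the values can be prescribed freely. ■

We also need a change of variable that keeps poles bounded. For $q\in\mathcal P_d$, set

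$$T_\varphi q(z)=(z\sin\varphi+\cos\varphi)^d\,q\Big(\frac{z\cos\varphi-\sin\varphi}{z\sin\varphi+\cos\varphi}\Big).$$

These maps respect products, and they and their inverses $T_{-\varphi}$ are bounded. A *rotation* of a mosaic Hankel matrix replaces every $h_{il}$ by $h_{il}\circ T_{-\varphi}$. It multiplies the matrix on both sides by bounded block diagonal matrices with bounded inverses.

Given a bounded number of unit-norm polynomials $a\in\mathcal P_d$, with possibly different $d\le N$, consider the coefficient of $z^d$ in each $T_\varphi a$. The product of these coefficients is a nonzero trigonometric polynomial in $\varphi$. By compactness its maximum modulus is $\gtrsim1$, and each factor is bounded. Thus *one rotation, followed by scaling, makes all these polynomials monic of their full degrees $d$, with bounded coefficients.*

**Lemma II.4.** *Let $H$ be a mosaic Hankel matrix of rank $\rho\ge1$ whose heights and widths are all at least $\rho$. Then at least one of the following holds, with bounds depending only on the size of $H$.*

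*(i) After a rotation, $h_{il}(z^j)=c_iA^jb_l$, where $A$ is $\rho\times\rho$ and has bounded eigenvalues.*

*(ii) In $H$ or in $H^T$, one row strip consists of $\rho$ independent rows, and every other row strip is zero or a multiple of it.*

The proof is in the Appendix.

## III. The singular value gap

### A. A deformation that preserves the structure

We rescale all singular values after the $k$th and adjust the outer factors so that the matrix remains mosaic Hankel. The adjustment must be small in two senses. It must be small relative to the factors, which controls the penalty. It must also change the matrix by only about $\sigma_{k+1}$, however large $\sigma_1$ is, which controls the data fit.

**Proposition III.1.** *Let $H$ be as in Lemma II.4. Write $H=O\Sigma K$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_\rho)$ with $\sigma_1\ge\dots\ge\sigma_\rho>0$, and $O,O^\dagger,K,K^\dagger$ are bounded. Fix $0\le k<\rho$, set $\sigma_0=\infty$, and put*

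$$\sigma=\sigma_{k+1},\qquad \eta=\sigma_{k+1}/\sigma_k,\qquad \Sigma(s)=\operatorname{diag}(\sigma_1,\dots,\sigma_k,s\sigma_{k+1},\dots,s\sigma_\rho).$$

*There are smooth matrices $O(s),K(s)$, defined near $s=1$ and equal to $O,K$ at $s=1$, such that $O(s)\Sigma(s)K(s)$ is mosaic Hankel of the same shape. Their derivatives of order $\nu=1,2$ at $s=1$ satisfy*

$$\|O^{(\nu)}\|+\|K^{(\nu)}\|\lesssim\eta^\nu,\qquad \|O^{(\nu)}\Sigma\|+\|\Sigma K^{(\nu)}\|\lesssim\sigma\eta^{\nu-1}, \tag{8}$$

*where $\eta^0=1$.*

*Proof:* The statement is invariant under rotation and transposition. Let $O_{ij}$ be row $j$ of strip $i$ of $O$, and let $K_{lj}$ be column $j$ of strip $l$ of $K$.

*Step 1: recursions for the factors.* We find a matrix $A_o$ with bounded eigenvalues such that, with $A_c=\Sigma^{-1}A_o\Sigma$,

$$O_{i,j+1}=O_{ij}A_o,\qquad K_{l,j+1}=A_cK_{lj}+\Sigma^{-1}O^{-1}\varepsilon_{lj}. \tag{9}$$

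The last term is absent in case (i) of Lemma II.4. In case (ii), $O$ will be square, and $\varepsilon_{lj}$ will be a vector of norm $\lesssim\sigma_\rho$ whose entries, except possibly the last, are zero.

In case (i), the rows $c_iA^j$ and the columns $A^jb_l$ give a factorization of $H$ through $\mathbb R^\rho$. It differs from the factorization $O\cdot\Sigma K$ by a change of basis. This gives (9) with $A_o$ similar to $A$.

In case (ii), transpose if necessary. Then $H=SH_1$, where $H_1$ is a single row strip with $\rho$ rows and $S$ is a stack of zero blocks and multiples of the identity. Scale so that $S^TS=I$. Since $O=SS^TO$, it suffices to treat $H_1=(S^TO)\Sigma K$. We may thus assume that $H$ is a single strip and that $O$ is square.

The last left singular vector of $H$ is a polynomial $a\in\mathcal P_{\rho-1}$ with $|h_{1l}(z^ja)|\lesssim\sigma_\rho$ for $j<w_l$. After a rotation, this holds with $a$ monic of degree $\rho-1$ and bounded. Let $A$ be the companion matrix of $za(z)$, with ones on the superdiagonal. The columns of $H$ satisfy $H_{l,j+1}=AH_{lj}+\varepsilon_{lj}$, where the last entry of $\varepsilon_{lj}$ is $h_{1l}(z^{j+1}a)$ and the others vanish. Now (9) holds with $A_o=O^{-1}AO$.

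*Step 2: $A_o$ and $A_c$ are bounded.* The characteristic polynomial of $A_o$ has bounded coefficients, and all heights are at least $\rho$. By the Cayley–Hamilton theorem, each row of $OA_o$ is a bounded combination of rows of $O$. Hence $\|A_o\|\lesssim1$.

By (9), $\Sigma K_{lj}$ now equals $A_o^j\Sigma K_{l0}$ up to an error $\lesssim\sigma_\rho$. All widths are at least $\rho$. So, by Cayley–Hamilton again, each column of $A_o\Sigma K$ is a bounded combination of columns of $\Sigma K$, up to an error $\lesssim\sigma_\rho$. Multiplying by $\Sigma^{-1}$ gives $\|A_cK\|\lesssim1$, and hence $\|A_c\|\lesssim1$.

*Step 3: the deformation.* Let $E_1$ project onto the first $k$ coordinates, and let $E_2=I-E_1$. Set $D_o=E_2A_oE_1$ and $D_c=E_1A_cE_2$. Since $D_o\Sigma=E_2\Sigma A_cE_1$ and $\Sigma D_c=E_1A_o\Sigma E_2$, Step 2 gives

$$\|D_o\Sigma\|+\|\Sigma D_c\|\lesssim\sigma,\qquad\|D_o\|+\|D_c\|\lesssim\eta. \tag{10}$$

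Put $A_o(s)=A_o+(s-1)D_o$ and $A_c(s)=A_c+(s-1)D_c$. Comparing the four blocks shows that

$$A_o(s)\Sigma(s)=\Sigma(s)A_c(s). \tag{11}$$

Keep $O_{i0}$ and $K_{l0}$ fixed, and define

$$O_{i,j+1}(s)=O_{ij}(s)A_o(s),\qquad K_{l,j+1}(s)=A_c(s)K_{lj}(s)+f_{lj}(s).$$

Here $f_{lj}=0$ in case (i). In case (ii),

$$f_{lj}(s)=s\,\Sigma(s)^{-1}O(s)^{-1}\varepsilon_{lj}=\Sigma^{-1}(sE_1+E_2)O(s)^{-1}\varepsilon_{lj}.$$

Then $O(s)\Sigma(s)f_{lj}(s)=s\varepsilon_{lj}$ vanishes outside the last row. In both cases (11) therefore gives

$$O_{i,j+1}(s)\Sigma(s)K_{lj'}(s)=O_{ij}(s)\Sigma(s)K_{l,j'+1}(s)$$

whenever both sides are defined. This is the mosaic Hankel property.

*Step 4: estimates.* At $s=1$ we have

$$O^{(\nu)}_{i,j+1}=O^{(\nu)}_{ij}A_o+\nu O^{(\nu-1)}_{ij}D_o,\qquad O^{(\nu)}_{i,j+1}\Sigma=(O^{(\nu)}_{ij}\Sigma)A_c+\nu O^{(\nu-1)}_{ij}D_o\Sigma .$$

Induction on $j$ and (10) give the bounds on $O$ in (8). In case (ii) it follows that $\|(O^{-1})^{(\nu)}\|\lesssim\eta^\nu$. Moreover,

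$$f^{(\nu)}_{lj}=\Sigma^{-1}\big[(O^{-1})^{(\nu)}+\nu E_1(O^{-1})^{(\nu-1)}\big]\varepsilon_{lj}.$$

Since $\|\varepsilon_{lj}\|\lesssim\sigma_\rho\le\sigma$, we obtain $\|f^{(\nu)}_{lj}\|\lesssim\eta^\nu$ and $\|\Sigma f^{(\nu)}_{lj}\|\lesssim\sigma\eta^{\nu-1}$. The bounds on $K$ now follow by induction from

$$K^{(\nu)}_{l,j+1}=A_cK^{(\nu)}_{lj}+\nu D_cK^{(\nu-1)}_{lj}+f^{(\nu)}_{lj},$$

using (10) and $\Sigma A_c=A_o\Sigma$. ■

### B. The gap at local minimizers

From now on, let $\kappa=\delta\sqrt\lambda$.

**Theorem III.2.** *Assume (4). There are constants $c>0$ and $\kappa_0\in(0,\frac12]$, depending only on $u$, $r$ and $p$, with the following property. Let $\kappa\le\kappa_0$, let $y_{\rm meas}$ be arbitrary, and let $y$ be a local minimizer of $J$ of rank $\rho\le n$. Put $R=1+\sqrt\lambda\,\|y-y_{\rm meas}\|$. Then, for $k=1,\dots,\rho$,*

$$\sigma_k(\Phi(y))\ge c\,\lambda^{-1/2}R^{-(1-2^{1-k})} \tag{12}$$

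*and*

$$\sigma_k(\Phi(y))\ge c\,\delta\,(\lambda\delta^2)^{-1/2^k}. \tag{13}$$

*Proof:* Multiplying $y$, $y_{\rm meas}$ and $\delta$ by $\sqrt\lambda$, we may assume $\lambda=1$ and $\delta=\kappa$. The function $F\circ\Phi$ has Lipschitz constant $\lesssim1/\delta$. Moving $y$ slightly toward $y_{\rm meas}$ cannot decrease $J$, so

$$R\lesssim1/\kappa. \tag{14}$$

Let $X=\Phi(y)=U\Sigma V^T$ be a reduced SVD, and fix $0\le k<\rho$. By Lemma II.3, Proposition III.1 applies to $\mathcal H(y)$ with $O=\Pi^TU$ and $K=V^TM^{-1}$. Set

$$U(s)=\Pi O(s),\qquad V(s)^T=K(s)M,\qquad X(s)=U(s)\Sigma(s)V(s)^T .$$

Since $\mathcal H$ is onto, $X(s)$ lies in the range of $\Phi$. Hence $y(s)=y+\Phi^\dagger(X(s)-X)$ satisfies $\Phi(y(s))=X(s)$. By (8) and $\|\Sigma'\|=\sigma$, its derivatives at $s=1$ obey

$$\|y'\|\lesssim\sigma,\qquad\|y''\|\lesssim\sigma\eta. \tag{15}$$

Lemma II.1 gives $F(X(s))\le\frac12(\psi_U(s)+\psi_V(s))$, with equality at $s=1$, where

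$$\psi_U(s)=\log\det\big(I+\Sigma(s)B(s)/\delta\big),\qquad B(s)=U(s)^TU(s),$$

and $\psi_V$ is defined in the same way. We have $B(1)=I$, $\|B'\|\lesssim\eta$ and $\|B''\|\lesssim\eta^2$. Let $\Theta=\Sigma(\Sigma+\delta I)^{-1}$ and $\theta=\|\Theta E_2\|=\sigma/(\sigma+\delta)$. Differentiating twice gives

$$\begin{aligned}\psi_U''(1)&=\operatorname{Tr}(2\Theta E_2B'+\Theta B'')-\operatorname{Tr}\big[(\Theta E_2+\Theta B')^2\big]\\&\le-\theta^2+C(\theta\eta+\eta^2)\le-\tfrac12\theta^2+C'\eta^2 ,\end{aligned}$$

and the same bound holds for $\psi_V$.

The smooth function $\frac12\|y(s)-y_{\rm meas}\|^2+\frac12(\psi_U(s)+\psi_V(s))$ majorizes $J(y(s))$ and equals $J(y)$ at $s=1$. It therefore has a local minimum there, and its second derivative is nonnegative. With (15), this gives $\theta^2\lesssim\sigma^2+R\sigma\eta+\eta^2$. Dividing by $\sigma^2$,

$$\frac1{(\sigma_{k+1}+\delta)^2}\lesssim1+\frac R{\sigma_k}+\frac1{\sigma_k^2}. \tag{16}$$

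Let $a_k=1-2^{1-k}$, so that $a_1=0$ and $2a_{k+1}=1+a_k$. We prove $\sigma_k\gtrsim R^{-a_k}$ by induction. For $k=0$, or for $k\ge1$ under the induction hypothesis, (16) and (14) give

$$\sigma_{k+1}+\delta\gtrsim R^{-a_{k+1}}\gtrsim\kappa^{a_{k+1}}=\delta\,\kappa^{-1/2^k}.$$

If $\kappa_0$ is small enough, this forces $\sigma_{k+1}\ge\delta$, so the term $\delta$ on the left can be dropped at the cost of a factor 2. There are at most $r+1$ steps, so one choice of $\kappa_0$ and $c$ serves for all of them. This proves (12) and (13). ■

As $\kappa\to0$, the bound (13) becomes an arbitrarily large multiple of $\delta$. With one output, $\Phi(y)$ has only $r+1$ rows, and taking $n=r+1$ gives the following.

**Corollary III.3.** *If $p=1$, $u$ is persistently exciting of order $2r+2$, and $\kappa\le\kappa_0$, then (12) and (13) hold for every nonzero singular value at every local minimizer of $J$.*

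Shorter records still cover a useful range of orders. For $m=p=1$ and the dimensions $N=150$, $r=60$ of the example in [10], a generic input is persistently exciting of order 75. Then (4) holds with $n=14$.

### C. Minimizers reached by the heuristic

**Corollary III.4.** *Assume (4), $\lambda\ge1$ and $\kappa\le\kappa_0$. Let $y$ be a cluster point of RRNH started from identity weights. If $y$ is a local minimizer of $J$ of rank at most $n$, then every nonzero singular value of $\Phi(y)$ is $\gtrsim(\lambda\log(1/\kappa))^{-1/2}$.*

*Proof:* Optimality in the first step gives $\|y^1-y_{\rm meas}\|\lesssim1/\lambda\le\lambda^{-1/2}$. Hence $\|y-y^1\|\lesssim R\lambda^{-1/2}$. By Weyl's perturbation inequality,

$$F(\Phi(y^1))-F(\Phi(y))\lesssim\log\big(1+\|\Phi(y^1-y)\|/\delta\big).$$

Now (6) and (14) give $R^2\lesssim1+\log(1+CR/\kappa)\lesssim\log(1/\kappa)$. Apply (12). ■

## IV. Limits of the gap

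### A. Large values of $\delta$

Let $\|\Phi\|$ be the operator norm of $\Phi$, with the Frobenius norm on its range.

**Proposition IV.1.** *If $\kappa\ge\|\Phi\|$, then every $y$ is a global minimizer of $J$ for some $y_{\rm meas}$. In particular, if $\Phi\neq0$, there is no gap.*

*Proof:* The function $t\mapsto\log(1+|t|/\delta)+t^2/(2\delta^2)$ is even and convex. The sum of such a function over the singular values is convex in the matrix [7]. Hence $\frac\lambda2\|y\|^2+F(\Phi(y))$ is convex. Choose $\lambda y_{\rm meas}$ to be one of its subgradients at $y$. ■

The same argument shows that the unweighted nuclear norm has no gap for any $\lambda$.

### B. A test for local minimality

**Lemma IV.2.** *Let $\Phi(y)=U\Sigma V^T$ be a reduced SVD, with orthonormal complements $U_\perp,V_\perp$. For a matrix $W$ with $\|W\|<1$, put*

$$\Gamma=U(\Sigma+\delta I)^{-1}V^T+\delta^{-1}U_\perp WV_\perp^T .$$

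*Suppose that*

$$\operatorname{Tr}\big[(\Gamma^T\Phi(\Delta))^2\big]<\lambda\|\Delta\|^2\quad\text{whenever }\Delta\ne0\text{ and }U_\perp^T\Phi(\Delta)V_\perp=0. \tag{17}$$

*Then $y$ is a strict local minimizer of $J$ for $y_{\rm meas}=y+\Phi^*(\Gamma)/\lambda$.*

*Proof:* For $\|W'\|\le1$, the matrix $\Omega=UV^T+U_\perp W'V_\perp^T$ is a contraction. Let $J_{W'}$ be $J$ with $F(X)$ replaced by $\log\det(I+X\Omega^T/\delta)$. This function is smooth near $y$ and equals $J$ at $y$. The inequality $|\det(I+B)|\le\prod_i(1+\sigma_i(B))$ shows that $J_{W'}\le J$ near $y$.

The derivative of $J_{W'}$ at $y$ in a direction $\Delta$ is $\delta^{-1}\langle W'-W,\,U_\perp^T\Phi(\Delta)V_\perp\rangle$. For $W'=W$, the second derivative is $\lambda\|\Delta\|^2-\operatorname{Tr}[(\Gamma^T\Phi(\Delta))^2]$.

Suppose that $J(y+t_j\Delta_j)\le J(y)$, where $t_j\downarrow0$ and the unit vectors $\Delta_j$ converge to $\Delta$. The same inequality then holds for every $J_{W'}$, so all the first derivatives in direction $\Delta$ are nonpositive. Since $\|W\|<1$, this forces $U_\perp^T\Phi(\Delta)V_\perp=0$. The gradient of $J_W$ vanishes, so its second derivative in direction $\Delta$ is nonpositive as well. This contradicts (17). ■

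Both remaining results use the same experiment, a single impulse:

$$m=1,\qquad N=4n+3,\qquad u(2n+1)=1,\qquad u(t)=0\ \text{ otherwise}. \tag{18}$$

This input is persistently exciting of order $2n+2$. For $r\le 2n$, the null space of $H_r(u)$ is spanned by coordinate vectors, and we may take

$$\Phi(y)=[\,H_r(y^-),\ H_r(y^+)\,].$$

Here $y^-$ and $y^+$ are the $2n+1$ samples before and after the impulse, each indexed by $0,\dots,2n$.

### C. Sharpness of the restrictions on the rank

**Theorem IV.3.** *Let $n\ge2$, take the input (18), and suppose that either (a) $p=1$ and $r=n+1$, or (b) $p=2$ and $r=n-1$. For all $\lambda,\delta>0$ and all sufficiently small $t>0$, there are data for which $J$ has a strict local minimizer of rank $n+1$ with $\sigma_{n+1}=t^2$.*

In both cases (4) holds for $n$. For $n+1$, case (a) misses only the excitation condition, and case (b) misses only the bound by $r+1$. Each misses by one.

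*Proof:* (a) Let $\Lambda\ge1>t$. Set

$$y^-(n-1)=\Lambda,\quad y^-(2n)=t,\quad y^+(n-2)=t\Lambda,\quad y^+(2n-1)=t^2,$$

and let all other samples be zero. In the standard basis $e_0,\dots,e_{n+1}$, the first block of $\Phi(y)$ has the orthogonal columns

$$\Lambda e_{n-1},\ \dots,\ \Lambda e_1,\ \Lambda e_0+te_{n+1}.$$

For $j\le n-2$, column $j$ of the second block is $t$ times column $j+1$ of the first. The last column of the second block is $t^2e_n$.

Thus $\Phi(y)$ has rank $n+1$. It has $n$ singular values at least $\Lambda$, and its last nonzero singular value is $t^2$. The singular vectors for $t^2$ are $e_n$ and the last coordinate vector $v$. With $W=0$ in Lemma IV.2,

$$\Gamma=\Gamma_1+\frac{e_nv^T}{t^2+\delta},\qquad\|\Gamma_1\|\le1/\Lambda .$$

The vector $e_{n+1}-(t/\Lambda)e_0$ lies in the left kernel of $\Phi(y)$. The relation between column $n-2$ of the second block and column $n-1$ of the first gives a vector in the right kernel. Applied to these two vectors, the constraint in (17) yields $|\Delta^+(2n-1)|\lesssim t\|\Delta\|$. By the Hankel structure, $\Delta^+(2n-1)$ also equals $e_n^T\Phi(\Delta)v$. Therefore

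$$\operatorname{Tr}\big[(\Gamma^T\Phi(\Delta))^2\big]\lesssim\Big(\frac{t^2}{\delta^2}+\frac1{\Lambda\delta}+\frac1{\Lambda^2}\Big)\|\Delta\|^2 .$$

So (17) holds for large $\Lambda$ and all small $t$.

(b) Take $y^+=0$, and let the two channels of $y^-$ be the two sequences in (a). Up to a row permutation, $\Phi(y)$ is the transpose of the matrix in (a), followed by zero columns. With $W=0$, the trace in (17) is the same function of the perturbations of these two sequences as in (a). The constraints include those in (a). Hence (17) holds again. ■

### D. Small values of $\delta$

**Theorem IV.4.** *Let $n\ge1$, and take the input (18) with $p=1$ and $r=n$, so that Corollary III.3 applies. For all sufficiently small $\kappa$, there are data for which $J$ has a strict local minimizer of rank $n$ with*

$$\sigma_n\asymp\delta\,(\lambda\delta^2)^{-1/(n+1)}=\big(\delta^{n-1}/\lambda\big)^{1/(n+1)} .$$

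*Proof:* We may assume $\lambda=1$. Put $\tau=\delta^{1/(n+1)}$ and $\omega=\beta\tau^{1-n}$, where $\beta\ge1$ will be fixed depending only on $n$. The minimizer will be a response with $n$ clustered poles:

$$y^-(j)=\omega\sum_{i=1}^n(i\tau)^j,$$

with all other samples zero. Then $H:=H_n(y^-)=\omega D\mathcal V\mathcal V^TD$, where $D=\operatorname{diag}(1,\tau,\dots,\tau^n)$ and $\mathcal V_{ji}=i^j$. The first $n$ rows of $\mathcal V$ are independent, and the last two rows of $D\mathcal V$ have norm $\lesssim\tau^{n-1}$. So $H$ is positive semidefinite of rank $n$, and

$$\sigma_n(H)\asymp\omega\tau^{2n-2}=\beta\tau^{n-1}.$$

This has the required order, and it exceeds $\delta$ for small $\tau$.

Let $a(z)=\prod_{i=1}^n(z-i)$, and let $\ell_1,\dots,\ell_n$ be the Lagrange polynomials for the nodes $1,\dots,n$. The kernel of $H$ is spanned by the unit vector $\alpha(z)=\mu\,a(z/\tau)$, where $\mu\asymp\tau^n$. Projecting $\omega^{-1/2}\ell_i(z/\tau)$ orthogonally onto $\alpha^\perp$ gives

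$$q_i(z)=\omega^{-1/2}(\ell_i-\gamma_ia)(z/\tau),\qquad|\gamma_i|\lesssim\mu^2\tau^{2-2n}\lesssim\tau^2 .$$

Since $q^THq=\omega\sum_iq(i\tau)^2$, the $q_i$ are orthonormal with respect to $H$. Hence $H^\dagger=\sum_iq_iq_i^T$.

Apply Lemma IV.2 with

$$\Gamma=[\,S-\alpha\alpha^T/(2\delta),\ 0\,],\qquad S=U(\Sigma+\delta I)^{-1}U^T,$$

which corresponds to $\|W\|=\frac12$. Since $\sigma_n\ge\delta$, we have $\frac12H^\dagger\preceq S\preceq H^\dagger$.

Let $\Delta$ be as in (17). If $\Delta^-=0$, the trace is zero and there is nothing to prove. Otherwise put $E=H_n(\Delta^-)$, and define a nonzero functional on $\mathcal P_{2n}$ by $\xi(q)=\Delta^-(q(z/\tau))$. The constraint gives $\alpha^TE\alpha=0$, that is, $\xi(a^2)=0$. Consequently,

$$\begin{aligned}\operatorname{Tr}\big[(\Gamma^T\Phi(\Delta))^2\big]&=\operatorname{Tr}(SESE)-\delta^{-1}\alpha^TESE\alpha\\&\le\sum_{i,j}(q_i^TEq_j)^2-\frac1{2\delta}\sum_i(q_i^TE\alpha)^2\\&\le\frac{C\|\xi\|^2}{\omega^2}-\frac{\mu^2}{2\delta\omega}\sum_i\xi(\ell_ia)^2 .\end{aligned}$$

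We also have $\|\Delta\|^2\ge\tau^{2n-2}\sum_{j<n}\xi(z^j)^2$ and $\mu^2\omega/\delta\asymp\beta$. Thus

$$\omega^2\Big(\|\Delta\|^2-\operatorname{Tr}\big[(\Gamma^T\Phi(\Delta))^2\big]\Big)\ge\beta^2\sum_{j<n}\xi(z^j)^2+c'\beta\sum_i\xi(\ell_ia)^2-C\|\xi\|^2,$$

where $c',C>0$ depend only on $n$. The polynomials $z^j$ for $j<n$, $\ell_ia$, and $a^2$ form a basis of $\mathcal P_{2n}$. Since $\xi(a^2)=0$, the two sums together are $\gtrsim\|\xi\|^2$. For large $\beta$ the right side is positive, which proves (17). ■

For $n\ge2$, $\lambda\ge1$ and small $\kappa$, Corollary III.4 shows that these minimizers cannot be cluster points of RRNH. The nuclear norm initialization thus gives a better guarantee than local minimality alone.

## V. Conclusions

For small $\lambda\delta^2$, the log-det criterion forces a singular value gap at local minimizers, for arbitrary measured outputs, up to the rank allowed by (4). Beyond that rank the gap can fail for every choice of parameters. Since the gap appears for any data, a sharp drop after reweighting is not by itself evidence that a low-order system generated them.

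In units of $\lambda^{-1/2}$, the worst-case gap depends on the parameters only through $\lambda\delta^2$. In the experiment of Theorem IV.4 with $n\ge2$, it is zero for large values, positive for small values, and tends to zero as $\lambda\delta^2\to0$. This supports choosing $\delta$ as a small fixed multiple of $\lambda^{-1/2}$, in line with the trend reported in [10].

Three questions remain. The optimal exponent at rank $n$ lies between $1/2^n$ and $1/(n+1)$, and we do not know its value for $n\ge2$. Our constants are not explicit and may deteriorate quickly with the dimensions. Finally, we have not shown that RRNH avoids stationary points that are not local minimizers.

## Appendix

**Proof of Lemma II.4.** We use two classical facts.

First, if a $v\times w$ Hankel matrix with functional $h$ has rank $d<\min(v,w)$, then some nonzero $a\in\mathcal P_d$ satisfies $h(aq)=0$ for all $q\in\mathcal P_{v+w-2-d}$. See [5, Corollary 5.2], or [3, Lemma 3.1 and Remark 3.1].

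Second, an infinite block Hankel matrix of rank $\rho$ has a minimal realization of order $\rho$ [6]. By minimality, any scalar polynomial that annihilates its sequence also annihilates the state matrix.

*Case 1: every row strip has dependent rows, and every column strip has dependent columns.* The first fact applies to each block and gives a polynomial $a_{il}$. Rotate so that all the $a_{il}$ are monic of full degree and bounded. Extend each $h_{il}$ to all polynomials by the corresponding recurrence, whose order is less than $\min(v_i,w_l)$.

A dependence among the rows of strip $i$ is a nonzero $g\in\mathcal P_{v_i-1}$ with $h_{il}(gz^j)=0$ for all $l$ and all $j<w_l$. The sequence $j\mapsto h_{il}(gz^j)$ obeys a recurrence of order less than $w_l$, so it vanishes identically. Hence the first $v_i$ rows span the infinitely extended strip. The same argument applies to columns.

The infinite matrix therefore has rank $\rho$, and the second fact gives $h_{il}(z^j)=c_iA^jb_l$. The eigenvalues of $A$ are roots of $\prod a_{il}$, so (i) holds.

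*Case 2: after transposing if necessary, some row strip has independent rows.* Call it strip 1. It has exactly $\rho$ rows, and they span the row space of $H$. Hence there are $g_{ij}\in\mathcal P_{\rho-1}$ with

$$h_{il}(z^jq)=h_{1l}(g_{ij}q)\qquad(j<v_i,\ q\in\mathcal P_{w_l-1},\ \text{all }l).$$

If $g_{i,j+1}=zg_{ij}$ always holds, then $z^{v_i-1}g_{i0}\in\mathcal P_{\rho-1}$. So $g_{i0}$ is constant, and it is zero when $v_i>\rho$. This is (ii).

Otherwise, some nonzero $a=g_{i,j+1}-zg_{ij}\in\mathcal P_\rho$ satisfies $h_{1l}(aq)=0$ for all $l$ and all $q\in\mathcal P_{w_l-2}$. Rotate so that $a$ is monic of degree $\rho$ and bounded, and let $A$ be its companion matrix. The columns of strip 1 are then $A^jb_l$, for $j<w_l$. Write row $j$ of strip $i$ as a row vector $c_{ij}$ times strip 1. The Hankel structure gives

$$(c_{i,j+1}-c_{ij}A)A^{j'}b_l=0\qquad(j'\le w_l-2).$$

If these vectors $A^{j'}b_l$ span $\mathbb R^\rho$, then $c_{ij}=c_{i0}A^j$, and (i) holds.

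If they do not, let $\phi\ne0$ be a row vector annihilating them. Strip 1 has rank $\rho$, so $\phi A^{w_l-1}b_l\ne0$ for some $l$. The Cayley–Hamilton theorem then forces $w_l=\rho$. The $\rho\times\rho$ matrix $[\phi A^{j+j'}b_l]$ is zero above its antidiagonal and nonzero on it, so it is invertible. Thus column strip $l$ has $\rho$ independent columns, and $\phi,\phi A,\dots,\phi A^{\rho-1}$ are independent.

Every $b_{l'}$ is annihilated by the first $\rho-1$ of these row vectors, and so is a multiple of $b_l$. If $w_{l'}>\rho$, it is annihilated by all of them and is zero. Hence $H^T$ satisfies (ii). ■
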